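# Spiking Neural Networks Track Optimally Exactly When Gauss–Seidel Converges in Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neural network (SNN) running on a data stream must follow a target that never settles. Oh & Lee (2026) bound the tracking error of leaky integrate-and-fire (LIF) networks with time constant $\tau$ by $O(1/\tau+\tau\delta)$, provided the weights are contractive and the target drifts by at most $\delta$ per tick. We remove the drift assumption and replace contraction by an exact criterion. On every stream, the error is within a constant factor of that of the best spike train chosen in hindsight, plus $O(1/\tau)$, if and only if Gauss–Seidel relaxation converges in every update order on each recurrent component. All other well-posed networks lose at least order $\tau^{-1/2}$ on some target that spikes could follow within $1/\tau$. This loss vanishes as $\tau\to\infty$ exactly when no product of Gauss–Seidel updates on a component has spectral radius above one.

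## 1 Introduction

Always-on perception is cheap when a network updates its previous answer instead of computing a new one. SNNs suit this purpose because their state carries over from frame to frame. The saving is useful only if the output stays close to that of the underlying firing-rate network while the input changes.

Oh & Lee (2026) study this question for discrete LIF networks. Their Theorem 2.2 describes, for arbitrary weights, an attraction toward the instantaneous fixed point of a clipped-ReLU network. Its quantitative form, their Corollary 2.4, assumes that the normalized weights have maximum absolute row sum $\gamma<1$. Up to a transient, it bounds the error by

$$\max\Big\{\frac{1/\tau+\gamma\delta}{1-\gamma},\ (\tau-1)\delta\Big\}.$$

Weighted norms extend this to feedforward networks, but strong recurrence is not covered. Also, a target that moves on the time scale of the membrane has $\delta$ of order $1/\tau$. The bound then stays constant as $\tau$ grows.

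We compare the network with the best spike train for the given stream, and classify all networks whose firing-rate output is uniquely defined. There are three types. *Convergent* networks are optimal up to constants on every stream. *Marginal* networks track at a strictly slower polynomial rate. *Divergent* networks keep a constant error on some targets that spikes could follow.

The convergent type includes all contractive networks, all feedforward networks, and all well-posed symmetric networks, however strong their inhibition. For contractive networks we obtain the sharp factor $2/(1-\gamma)$. We also show that no bound on the spectral norm guarantees tracking in all dimensions.

## 2 Tracking Dynamics of Spiking Neural Networks

Let $\tau\ge2$, $\eta=1/\tau$ and $\alpha=1-\eta$. By Lemma 2.1 of Oh & Lee, the exponentially decoded output $y(t)\in[0,1]^d$ of a soft-reset LIF network obeys

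$$y(t+1)=\alpha y(t)+\eta s(t+1),\qquad s(t+1)=\mathbb H\big(f(t)-My(t)\big).\tag{1}$$

Here $\mathbb H$ is the step function with $\mathbb H(0)=1$. In their notation,

$$M=I-A,\qquad A=\frac{W}{(\tau-1)\theta},\qquad f(t)=\frac{F\tilde x(t+1)+b(t+1)-\theta\mathbf 1}{(\tau-1)\theta}.$$

The firing-rate weights $A$ stay fixed as $\tau$ varies. A *stream* is any sequence $f(t)\in\mathbb R^d$. Every stream arises from an input when $F$ has rank $d$, and only our lower bounds need this.

The *target* $y_t^*$ solves $y=\mathrm{ReLU1}(Ay+f(t))$, where ReLU1 clips to $[0,1]$. We assume that the network is *well posed*: the target is unique for every $f(t)$. Equivalently, all principal minors of $M$ are positive (Appendix B.1).

**Benchmark.** Write $|\cdot|$ for the maximum norm. A *comparator* is a sequence

$$\hat y(0)=y(0),\qquad \hat y(k+1)=\alpha\hat y(k)+\eta r(k+1),\qquad r(k+1)\in[0,1]^d.$$

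It may use graded spikes and may know the whole stream. Define

$$\mathrm{ERR}_t=\max_{k\le t}\alpha^{t-k}|y(k)-y_k^*|,\qquad \mathrm{OPT}_t=\min_{\hat y}\max_{k\le t}\alpha^{t-k}|\hat y(k)-y_k^*|.$$

Both $\mathrm{OPT}_t$ and the current error $|y(t)-y_t^*|$ are at most $\mathrm{ERR}_t$. Call a stream *attainable* if $\mathrm{OPT}_t=0$ for all $t$, and set

$$\mathcal R(\tau)=\sup_{\text{attainable streams}}\ \limsup_{t\to\infty}|y(t)-y_t^*|.$$

### 2.1 Theoretical Analysis

Full proofs are in Appendix B. Positive constants $c,C$ depend only on $A$ and may change from line to line.

Let $N=\operatorname{diag}(M)^{-1}M$ and $\nu=\|N\|_\infty\ge1$. We call $(Nx)_i$ the $i$-th *residual* of $x$. An *$h$-descent path* is a finite sequence with

$$x_0=0,\qquad x_{k+1}=x_k+z_ke_{i_k},\qquad |z_k|\le h,\qquad \operatorname{sign}(z_k)(Nx_k)_{i_k}\le h.$$

Each step thus moves one residual toward zero, unless that residual is already small. The *length* of a sequence is $\sum_k|x_{k+1}-x_k|$. Our first step eliminates the leak, the clipping and the input.

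**Lemma 2.1.** *For every stream and tick $t$, let $h=2\nu(\mathrm{OPT}_t+\eta)$. There is an $h$-descent path of length at most $d$ with $\mathrm{ERR}_t\le h+\max_k|x_k|$.*

*Proof sketch.* Take the discounted difference between $y$ and an optimal comparator. It descends except where the target is saturated. A small change of the comparator removes these exceptions. ∎

Descent paths are governed by the Gauss–Seidel updates

$$P_ix=x-(Nx)_ie_i,$$

which set one residual to zero. For a set $S$ of neurons, let $\mathbb R^S$ denote the vectors supported on $S$. An *orbit on $S$* is a sequence $x_k=P_{i_k}x_{k-1}$ in $\mathbb R^S$ with all $i_k\in S$. A *component* is a strongly connected component of the graph with an edge $j\to i$ whenever $A_{ij}\ne0$. A component $B$ is

- **convergent** if every orbit on $B$ converges;
- **divergent** if some product of the $P_i$, $i\in B$, has spectral radius above one on $\mathbb R^B$;
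- **marginal** otherwise.

The network is convergent if all its components are, divergent if some component is, and marginal otherwise. Along each directed path of components, multiply the sizes of the marginal ones. Let $\kappa\ge1$ be the largest such product.

**Theorem 2.2 (Classification of tracking).** *For every well-posed network, every initial state and every $\tau\ge2$:*

1. *If the network is convergent, then on every stream and at every tick,*
$$\mathrm{OPT}_t\le\mathrm{ERR}_t\le C\,(\mathrm{OPT}_t+1/\tau).$$
*Moreover, $1/\tau\le\mathcal R(\tau)\le C/\tau$.*

2. *If it is marginal, then $\mathrm{ERR}_t\le C(\mathrm{OPT}_t+1/\tau)^{1/\kappa}$ on every stream, and*
$$c\,\tau^{-1/2}\le\mathcal R(\tau)\le C\,\tau^{-1/\kappa}.$$

3. *If it is divergent, then $\mathcal R(\tau)\ge c$.*

*Proof sketch.* Each non-divergent component has a norm that no update increases. We bound its growth along descent paths by induction on the number of small residuals. Conversely, an attainable stream can make the error carry out any sequence of updates with inaccuracies of order $1/\tau$. These grow exponentially in a divergent component and can be made to add up in a marginal one. ∎

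Under the hypothesis of Oh & Lee, the constant is explicit and independent of dimension.

**Proposition 2.3 (Contractive networks).** *Let $\Gamma_{ij}=|N_{ij}|$ for $i\ne j$, and $\Gamma_{ii}=0$. If $\Gamma$ has spectral radius below one, then $\mathrm{ERR}_t\le\|(I-\Gamma)^{-1}\|_\infty(2\,\mathrm{OPT}_t+1/\tau)$. In particular, if $\gamma=\|A\|_\infty<1$, then*

$$\mathrm{ERR}_t\le\frac{2\,\mathrm{OPT}_t+1/\tau}{1-\gamma}.$$

*No coefficient of $\mathrm{OPT}_t$ below $2/(1-\gamma)$ is valid for all such networks.*

Taking $A=0$ shows that binary spikes can follow every attainable target within $1/\tau$. The losses in parts 2 and 3 are therefore caused by the recurrent weights.

**Corollary 2.4 (Tracking with a reduced lag).** *Let*

$$\lambda=\sup_{t\ge t_0}\operatorname{dist}_\infty\big(\tau y_{t+1}^*-(\tau-1)y_t^*,\ [0,1]^d\big).$$

*Then $\mathrm{OPT}_{t_0+k}\le\lambda+\alpha^k$. Hence every convergent network satisfies*

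$$|y(t_0+k)-y^*_{t_0+k}|\le C\,(1/\tau+\lambda+\alpha^k).$$

*If, from $t_0$ on, the target stays in $[m,1-m]^d$ and moves at most $\delta$ per tick, then $\lambda\le\max\{(\tau-1)\delta-m,\,0\}$.*

With $m=0$, this extends the bound of Oh & Lee, up to constants, to all convergent networks. With $m\ge(\tau-1)\delta$, the lag disappears. For example, let $\gamma<1$ and $y_t^*=(\frac12+\frac14\sin(t/\tau))\mathbf 1$. As $\tau\to\infty$, their bound tends to $1/4$. Our long-run bound is $1/(\tau(1-\gamma))$.

## 3 Deciding which networks can follow data streams

**Networks that track optimally.** The criterion reaches well beyond contraction.

**Corollary 3.1.** *A well-posed network is convergent if, on each component $B$, either $A_{BB}$ is symmetric or $\Gamma_{BB}$ has spectral radius below one. The weights between components are unrestricted. Convergent weight matrices form an open set.*

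For instance, $A=-g\mathbf 1\mathbf 1^\top$ is convergent for every $g\ge0$, although $\gamma=gd$. So are its small nonsymmetric perturbations.

**The boundary of contraction.** If a well-posed network has $\gamma\le1$, then $\|\Gamma\|_\infty\le1$, so no update increases $|x|$. Hence $\mathcal R(\tau)\to0$. The first example below shows that this threshold is sharp.

**Proposition 3.2.** *The following hold, and all networks in them are well posed.*

1. *For the excitatory–inhibitory pair $A=\begin{pmatrix}0&-g\\ g&0\end{pmatrix}$, $\mathcal R(\tau)$ has order $1/\tau$ if $0\le g<1$, order $\tau^{-1/2}$ if $g=1$, and order $1$ if $g>1$.*
2. *For each $k\ge1$, some network of $2k$ neurons has $\kappa=2^k$ and $\mathcal R(\tau)=\Theta(\tau^{-1/\kappa})$.*
3. *For each $\beta>0$, some network with $\|A\|_2\le\beta$ is divergent.*

Thus each of the two exponents in Theorem 2.2(2) is attained.

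## 4 Related Works

**SNN Theories.** Oh & Lee (2026) is the closest work, and we use its reduction (1). Xiao et al. (2021) treat settling inputs under spectral-norm contraction and an assumed membrane bound. Proposition 3.2(3) shows that spectral-norm contraction does not suffice on streams. Chou et al. (2019) give rates for symmetric integrate-and-fire networks with static input.

**Greedy Dynamics.** Equation (1) is a Frank–Wolfe iteration on the cube. Hough (2026) proves convergence for a fixed monotone operator and vanishing steps. Harks (2026a,b) obtains invariant polytopes and $O(1/k)$ rates when the symmetric part is positive definite. These results concern a fixed target. The divergent pair in Proposition 3.2 has symmetric part $I$, so that hypothesis does not suffice for moving targets. In symmetric settings, related boundedness theorems are due to Amaldi & Hauser (2005) and, for varying inputs, Adler et al. (2005).

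**Oblique Reflection.** Bounded descent paths correspond to the invariant set that Dupuis & Ishii (1991) use for the Skorokhod problem. Krejčí & Vladimirov (2001) derive such sets from stability of the associated projections. The convergent case of Lemma B.2 is essentially a discrete form of their result. Our proof also covers the marginal case, using an induction modelled on the analysis of fictitious play by Robinson (1951) and Shapiro (1958). Expanding cycles underlie Mandelbaum's non-uniqueness example (see Bass, 2024), and Bass & Burdzy (2024) study uniqueness in critical cases.

## 5 Conclusion

Whether a well-posed LIF network can follow arbitrary streams is decided by $d$ linear projections built from its weights. If their orbits converge, no spike train does better by more than a constant factor and $O(1/\tau)$. Otherwise, the worst-case error on attainable streams is at least of order $\tau^{-1/2}$.

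# Technical Appendices

## A Discussions and Limitations

**Scope of necessity.** The lower bounds concern worst-case attainable streams. A divergent network may still work well on static or very slow inputs.

**Exponents and constants.** We do not determine the exact exponent of every marginal network. Outside Proposition 2.3, the constants can grow rapidly with $d$. When $\gamma<1$ and $\lambda=(\tau-1)\delta$, our bound has the same order as that of Oh & Lee, but a larger coefficient on the lag.

**Indexing.** We index targets as in their Theorem 2.2. Their corollary proofs shift the index by one tick, which changes errors by at most $1/\tau$.

## B Mathematical Proofs

### B.1 Preliminaries

A point $y\in[0,1]^d$ is a target for the drive $f$ exactly when

$$y_i<1\Rightarrow(My)_i\ge f_i,\qquad y_i>0\Rightarrow(My)_i\le f_i.\tag{2}$$

All principal minors of $M$ are positive if and only if no $v\ne0$ has $v_i(Mv)_i\le0$ for all $i$ (Fiedler & Pták, 1962). By (2), the difference of two distinct targets is such a vector. Conversely, given such a $v$ with $|v|<1$, its positive and negative parts $v^\pm$ are both targets for $f=Mv^+-(Mv)^+$. This proves the characterization of well-posedness.

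Write $\xi(t)=y(t)-y_t^*$. Combining (1) and (2) gives

$$\begin{aligned}s_i(t+1)=1,\ y^*_{t,i}<1&\ \Longrightarrow\ (N\xi(t))_i\le0,\\ s_i(t+1)=0,\ y^*_{t,i}>0&\ \Longrightarrow\ (N\xi(t))_i>0.\end{aligned}\tag{3}$$

Each $N_{SS}$ is invertible. So we may define $P_S$ as the projection onto $\{x:(Nx)_S=0\}$ along $\mathbb R^S$.

We use two published facts about a finite set of real square matrices.

**(F1)** If every orbit converges, there is a constant $C$ such that every orbit has length at most $C|x_0|$ (Vladimirov et al., 2000).

**(F2)** If the matrices have no common nontrivial invariant subspace and every product has spectral radius at most one, then the products are bounded. This combines the theorem of Berger & Wang (1992) with Barabanov's extremal norm theorem (see Wirth, 2002).

**Lemma B.1.** *Let $B$ be a non-divergent component. Put $\sigma=1$ if it is convergent and $\sigma=0$ if it is marginal. Some norm on $\mathbb R^B$ satisfies*

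$$\|P_ix\|+\sigma|P_ix-x|\le\|x\|\qquad(i\in B).\tag{4}$$

*Proof.* If $\sigma=1$, let $\|x\|$ be the supremum of the lengths of orbits from $x$. This seminorm is finite by (F1), and definite because $N_{BB}$ is invertible. Prepending a step to an orbit gives (4).

If $\sigma=0$, let $U\subseteq\mathbb R^B$ be a common invariant subspace and put $S=\{i:e_i\in U\}$. For $x\in U$ and $j\in B$ we have $(Nx)_je_j\in U$. Hence $(Nx)_j=0$ for $j\in B\setminus S$, and so no edge leads from $S$ to $B\setminus S$. By strong connectivity, either $S=B$ and $U=\mathbb R^B$, or $S$ is empty and $U\subseteq\ker N_{BB}=\{0\}$. By (F2), we may take $\|x\|=\sup_Q|Qx|$ over all products $Q$, including the identity. ∎

### B.2 Proof of Lemma 2.1

Put $\varepsilon=\mathrm{OPT}_t$, and let $(\hat y,r)$ attain it. Define a second comparator $(\hat y',r')$ by setting $r_i'(u+1)=y^*_{u,i}$ if $y^*_{u,i}\in\{0,1\}$, and $r_i'(u+1)=r_i(u+1)$ otherwise. For $k\le t$,

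$$\alpha^{t-k}\big(\hat y_i(k)-\hat y_i'(k)\big)=\sum_{u<k}\alpha^{t-u-1}\eta\,\big(r_i(u+1)-r_i'(u+1)\big).$$

Positive terms occur only when $y^*_{u,i}=0$. If $u_0<k$ is the last such time, they sum to at most

$$\sum_{u\le u_0}\alpha^{t-u-1}\eta\, r_i(u+1)\le\alpha^{t-u_0}\hat y_i(u_0)+\eta\le\varepsilon+\eta.$$

The same argument with $1-r_i$ and $1-\hat y_i$ bounds the negative terms. Therefore

$$\alpha^{t-k}|\hat y'(k)-y_k^*|\le2\varepsilon+\eta\qquad(k\le t).\tag{5}$$

Set $x(k)=\alpha^{t-k}(y(k)-\hat y'(k))$. Then $x(0)=0$ and

$$x(k+1)-x(k)=\alpha^{t-k-1}\eta\,\big(s(k+1)-r'(k+1)\big).$$

Up to time $t$, each coordinate has increments of size at most $\eta$ and total variation at most one.

If coordinate $i$ increases, then $s_i(k+1)=1$ and $r_i'(k+1)<1$, so $y^*_{k,i}<1$. By (3) and (5), $(Nx(k))_i\le\nu(2\varepsilon+\eta)$. If it decreases, then likewise $(Nx(k))_i\ge-\nu(2\varepsilon+\eta)$.

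Split each tick into $d$ single-coordinate steps. Residuals change by at most $\nu\eta$ within a tick, so the result is an $h$-descent path of length at most $d$. Finally, (5) gives $\mathrm{ERR}_t\le\max_k|x(k)|+h$. ∎

### B.3 Proof of the upper bounds in Theorem 2.2

**Lemma B.2.** *Let $B$ be a non-divergent component of size $n$. An $h$-descent path for $N_{BB}$ of length at most $L$ stays within distance $Ch$ of zero if $B$ is convergent, and within $C(h+h^{1/n}L^{1-1/n})$ if $B$ is marginal.*

*Proof.* Work in $\mathbb R^B$ and write $N$ for $N_{BB}$. It suffices to bound the endpoint $x_T$. With the norm of Lemma B.1, put

$$\Delta(x,x')=\|x'\|-\|x\|+\sigma|x'-x|.$$

This function obeys the triangle inequality and is convex in $x'$.

**Step 1: moves with $\Delta\le0$.** By (4) and convexity,

$$\Delta(x,x+ze_j)\le0\quad\text{if } z(Nx)_j\le0\text{ and }|z|\le|(Nx)_j|.\tag{6}$$

For nonempty $S$, let $Q=|S|^{-1}\sum_{i\in S}P_i$. Then $\Delta(x,Q^kx)\le0$ for all $k$, so $Q$ is power bounded. Its Cesàro means therefore converge to the projection onto $\ker(I-Q)$ along the range of $I-Q$. That projection is $P_S$. By convexity,

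$$\Delta(x,P_Sx)\le0.\tag{7}$$

**Step 2: scales.** Choose $K\ge1$ such that, for all $x$ and all nonempty $S$,

$$\max\{\|x\|,\,|Nx|,\,|NP_Sx|\}\le K|x|,\qquad |x-P_Sx|\le K|(Nx)_S|.$$

Then $\Delta$ is $2K$-Lipschitz in each argument. Fix $\Lambda\ge9K^2$ and put $\ell_m=\Lambda^mh$.

For $m<n$, say that a segment $x_a,\dots,x_b$ has *level $m$* if it stays within $2\ell_m$ of $x_a$ and at most $m$ indices satisfy $|(Nx_a)_j|<8K\ell_m$. Every segment has level $n$.

Let $C_0=0$ and $C_m=2C_{m-1}+36K^3$. We claim that for every level-$m$ segment there is a number $D$, between $|x_b-x_a|$ and the length of the segment, such that

$$\|x_b\|-\|x_a\|+\sigma D\le C_m(\ell_m+D)/\Lambda.\tag{8}$$

At level $0$, all residuals stay at least $6Kh$ in magnitude. So (6) applies to each step, and $D=|x_b-x_a|$ works.

**Step 3: splitting a segment.** Let $m\ge1$. Choose $S$ of size $m$ containing every index with $|(Nx_a)_j|<8K\ell_m$. Along the segment, residuals outside $S$ keep their signs and have magnitude at least $6K\ell_m\ge8K\ell_{m-1}$.

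Call a time $k$ *deep* if $|(Nx_k)_S|<8K\ell_{m-1}$. Starting at $k=a$, advance to $b$ as follows.

- If $k$ is not deep, advance to the first $k'$ with $|x_{k'}-x_k|\ge\ell_{m-1}$, or to $b$ if there is none. Steps have size at most $h\le\ell_{m-1}$, so this *piece* has level $m-1$.
- If $k$ is deep, *jump* to $k'=\min\{b,k^++1\}$, where $k^+$ is the last deep time of the segment. This happens at most once.

**Step 4: the jump.** Put $p_u=P_Sx_u$ for $k\le u\le k'$. Both endpoints of the jump are within one step of a deep time. Hence

$$\max\{|x_k-p_k|,\ |x_{k'}-p_{k'}|\}\le9K^2\ell_{m-1}.\tag{9}$$

A step in a coordinate of $S$ leaves $p_u$ unchanged. Consider a step in a coordinate $j\notin S$, which requires $m<n$. We have

$$\begin{aligned}|N(p_u-x_a)|&\le|NP_S(x_u-x_k)|+|N(p_k-x_k)|+|N(x_k-x_a)|\\&\le4K\ell_m+9K^3\ell_{m-1}+2K\ell_m\le7K\ell_m.\end{aligned}$$

Thus $(Np_u)_j$ has magnitude at least $K\ell_m\ge h$, and has the same sign as $(Nx_u)_j$. The step $z_u$ opposes this sign because $|(Nx_u)_j|>h$. Since $p_{u+1}=P_S(p_u+z_ue_j)$, (6) and (7) give $\Delta(p_u,p_{u+1})\le0$.

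Therefore $\Delta(p_k,p_{k'})\le0$. By (9),

$$\Delta(x_k,x_{k'})\le36K^3\ell_m/\Lambda.$$

**Step 5: summing.** By induction, each piece has a number $D'$ satisfying (8) at level $m-1$. Let $D$ be the sum of these numbers, plus $|x_{k'}-x_k|$ if there is a jump. This $D$ lies in the required range. Every piece except possibly the last has $D'\ge\ell_{m-1}$, so

$$\|x_b\|-\|x_a\|+\sigma D\le\big(2C_{m-1}D+C_{m-1}\ell_{m-1}+36K^3\ell_m\big)/\Lambda.$$

This proves (8). Applied to the whole path at level $n$, it gives

$$\|x_T\|+\sigma D\le C_n\Lambda^{n-1}h+C_nD/\Lambda,\qquad 0\le D\le L.$$

The constant $C_n$ does not depend on $\Lambda$. If $\sigma=1$, take $\Lambda=\max\{9K^2,C_n\}$. If $\sigma=0$, take $\Lambda=\max\{9K^2,(L/h)^{1/n}\}$. ∎

**From components to the network.** Suppose that no component is divergent. We show that every $h$-descent path of length at most $d$ satisfies

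$$\max_k|x_k|\le Ch^{1/\kappa}.\tag{10}$$

This is trivial for $h\ge1$, so let $h<1$. Process the components in topological order.

Suppose that all coordinates feeding $B$ from outside are bounded by $U=Ch^{1/\kappa'}$, with $\kappa'=1$ if there are none. The steps in $B$ form an $(h+\nu U)$-descent path for $N_{BB}$. Lemma B.2 bounds it by $Ch^{1/\kappa'}$ if $B$ is convergent, and by $Ch^{1/(\kappa'|B|)}$ if $B$ is marginal. Induction gives (10).

Together with Lemma 2.1, this proves all upper bounds of the theorem. ∎

### B.4 Proof of the lower bounds in Theorem 2.2

Fix $h=\eta/(8\nu)$. A *relaxation* is a sequence $X_0=0,X_1,\dots,X_J$ in which step $k$ changes only one coordinate $i_k$ and leaves $|(NX_k)_{i_k}|\le h$.

**Lemma B.3.** *Always $\mathcal R(\tau)\ge\eta$. If some relaxation has length at most $L$, where $L\ge1$, then $\mathcal R(\tau)\ge c|X_J|/L$.*

*Proof.* Choose $r(t+1)\in[0,1]^d$ recursively, and set

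$$y_0^*=y(0),\qquad y_{t+1}^*=\alpha y_t^*+\eta r(t+1),\qquad f(t)=My_t^*.$$

By (2), $y_t^*$ is the target, so the stream is attainable. The error obeys

$$\xi(t+1)=\alpha\xi(t)+\eta\big(s(t+1)-r(t+1)\big),\qquad s(t+1)=\mathbb H(-N\xi(t)).$$

The choice $r=s$ lets the error decay. Alternating ever longer decay periods with single ticks of $r=\mathbf 1-s$ gives $\mathcal R(\tau)\ge\eta$.

For the second claim, divide the relaxation by $L$, so that its length is at most one. Start at a time $t_0$ with $|\xi(t_0)|<h$, and put $v(t)=\alpha^{t_0-t}\xi(t)$. In one tick, the choice of $r$ can move $v_i$ by any amount up to $\eta$ while holding the other coordinates fixed. The direction is upward if $(Nv)_i\le0$ and downward otherwise.

Go through $k=1,\dots,J$, writing $i=i_k$. If $D:=|v_i-X_{k,i}|\ge h$, steer $v_i$ to $X_{k,i}$. Otherwise skip the step. This maintains $|v-X_k|<h$.

To steer, note that the $i$-th residual changes one for one with $v_i$. At the destination its magnitude is at most $h+\nu h\le\eta/4$. First bring this residual to exactly zero. The neuron then fires, so one tick raises the residual to $\eta/2$. One more tick lowers it to its destination value. This takes at most $D/\eta+4\le5D/h$ ticks.

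The steered distances sum to at most $1+dh$. So the procedure takes $T\le40\nu\tau+5d$ ticks. As $\tau\ge2$, we have $\alpha^T\ge4^{-40\nu-3d}$. The final error is at least $\alpha^T(|X_J|-h)$.

Let the error decay below $h$ and repeat forever. This gives $\mathcal R(\tau)\ge c(|X_J|-h)$. Since also $\mathcal R(\tau)\ge h$, the claim follows. ∎

Put $\mu=h/\nu$, which has order $1/\tau$.

**Divergent networks.** Let $Q$ be a product of updates with spectral radius $\varrho>1$. Take $u$ with $|u|=1$ in the real invariant line or plane of an eigenvalue of modulus $\varrho$. Then $c\varrho^j\le|Q^ju|\le C\varrho^j$.

Move from $0$ to $\mu u$ one coordinate at a time. All residuals stay at most $h$ in magnitude. Then apply the updates making up $Q$ a total of $n$ times, where $n$ is least with $\mu\varrho^n\ge1$. This relaxation has length at most $d\mu+C\mu\sum_{j<n}\varrho^j\le C$, and its endpoint has norm at least $c$. Lemma B.3 gives $\mathcal R(\tau)\ge c$.

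**Marginal networks.** Inside a marginal component, choose a minimal set $S$ carrying a non-convergent orbit $x_k=P_{i_k}x_{k-1}$. The norm of Lemma B.1 is nonincreasing along this orbit and cannot tend to zero. After scaling, $c\le|x_k|\le1$ for all $k$.

Consider a stretch of the orbit that uses only indices in some $S'\subsetneq S$. Along it, $P_{S'}x_k$ is constant, and $x_k-P_{S'}x_k$ is part of an orbit on $S'$. By minimality and (F1), the stretch has length at most $C$. In particular, every index of $S$ occurs infinitely often.

Cut the orbit into consecutive *rounds*, each ending as soon as it has used every index of $S$. A round without its last step omits an index, so every round has length at most $C$.

Start from $X_0=0$. At a step $k$ in round $j\ge1$, set coordinate $i_k$ of $X$ to $j\mu\,x_{k,i_k}$. During round $j$, every coordinate satisfies

$$X_{k,i}\in\{(j-1)\mu\,x_{k,i},\ j\mu\,x_{k,i}\}.$$

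Hence $|X_k-j\mu x_k|\le\mu$. Since $(Nx_k)_{i_k}=0$, we get $|(NX_k)_{i_k}|\le\nu\mu=h$. So $X$ is a relaxation.

Round $j$ adds at most $Cj\mu+d\mu$ to its length and ends at $X_k=j\mu x_k$. After $\lceil\mu^{-1/2}\rceil$ rounds, the length is at most $C$ and $|X_k|\ge c\sqrt\mu$. Lemma B.3 gives $\mathcal R(\tau)\ge c\tau^{-1/2}$. ∎

### B.5 Proof of Proposition 2.3

Let $\hat y$ attain $\varepsilon=\mathrm{OPT}_t$. Put

$$x(k)=\alpha^{t-k}(y(k)-\hat y(k)),\qquad E_i=\max_{k\le t}\alpha^{t-k}|\xi_i(k)|.$$

The coordinate $x_i$ starts at zero. It rises only when neuron $i$ fires, and then by at most $\eta$. At such a time, either $y^*_{k,i}=1$ and $\xi_i(k)\le0$, or $(N\xi(k))_i\le0$ by (3). In both cases $\xi_i(k)\le\sum_j\Gamma_{ij}|\xi_j(k)|$, so $x_i(k)\le(\Gamma E)_i+\varepsilon$.

Decreases are symmetric. Thus $|x_i(k)|\le(\Gamma E)_i+\varepsilon+\eta$ for all $k\le t$, and

$$E\le\Gamma E+(2\varepsilon+\eta)\mathbf 1.$$

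Since $(I-\Gamma)^{-1}$ is entrywise nonnegative, the first bound follows. For the second, row $i$ of $\Gamma$ sums to at most $(\gamma-|A_{ii}|)/(1-A_{ii})$. This is at most $\gamma$ whenever $\gamma\le1$.

**Sharpness.** Let the only nonzero weights be $A_{i,i-1}=\gamma$. Take $y(0)=\frac12\mathbf 1$ and $\varepsilon=\tau^{-1/2}$, with $\tau$ large. Use the target $y_t^*=\hat y(t)-p(t)$ and the drive $f(t)=My_t^*$, where $p(t)\in\{\pm\varepsilon\}^d$. Then $\mathrm{OPT}_t\le\varepsilon$ and $\xi=y-\hat y+p$.

Begin with $p=-\varepsilon\mathbf 1$ and treat $i=1,\dots,d$ in turn. While $\xi_i\le\gamma\xi_{i-1}$, with $\xi_0=0$, choose $r_i=0$ and $r_j=s_j$ for $j\ne i$. Neuron $i$ fires at each such tick, and $y_i-\hat y_i$ grows by $\eta(1-O(\varepsilon))$. When the inequality would first fail, switch $p_i$ to $+\varepsilon$. This makes $\xi_i>2\varepsilon+\gamma\xi_{i-1}$.

For fixed $d$, the construction takes $O(\varepsilon\tau)$ ticks. The target therefore stays in the cube, and the leak changes the other coordinates of $\xi$ by $O(\varepsilon^2)$. At the end,

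$$\xi_d\ge2\varepsilon(1+\gamma+\dots+\gamma^{d-1})-O(\varepsilon^2).$$

Let $\tau\to\infty$, and then $d\to\infty$. ∎

### B.6 Proof of Corollary 2.4

Put

$$q_t=\tau y^*_{t+1}-(\tau-1)y_t^*=y^*_{t+1}+(\tau-1)(y^*_{t+1}-y^*_t).$$

The second expression gives the stated bound on $\lambda$.

Take any comparator with $r(t+1)=\mathrm{ReLU1}(q_t)$ for $t\ge t_0$. Then

$$|\hat y(t+1)-y^*_{t+1}|\le\alpha|\hat y(t)-y_t^*|+\eta\lambda.$$

Its error is at most one up to time $t_0$, and at most $\alpha^j+\lambda$ at time $t_0+j$. Discounting gives $\mathrm{OPT}_{t_0+k}\le\alpha^k+\lambda$. Now apply Theorem 2.2(1). ∎

### B.7 Proof of Corollary 3.1

If $A_{BB}$ is symmetric, then $M_{BB}$ is positive definite. The $P_i$ are then orthogonal projections for the inner product $x^\top M_{BB}x'$. In finite dimension, every orbit of a finite set of orthogonal projections converges (Amemiya & Ando, 1965).

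If $\Gamma_{BB}$ has spectral radius below one, Proposition 2.3 gives $\mathcal R(\tau)=O(1/\tau)$ for the isolated component. By Theorem 2.2, it is convergent.

For openness, let $N$ be convergent, so that (10) holds with $\kappa=1$ and some fixed $C$. Nearby networks are well posed and have $\|N'-N\|_\infty\le1/(2C)$. Take an $h$-descent path for $N'$ of length at most $d$, and let $X$ be the largest norm along it. It is an $(h+X/(2C))$-descent path for $N$, so $X\le2Ch$. Lemma 2.1 gives $\mathcal R(\tau)=O(1/\tau)$ for $N'$, which is therefore convergent. ∎

### B.8 Proof of Proposition 3.2

In parts 1 and 3, $M$ has symmetric part $I$. In part 2, it is block triangular with diagonal blocks of this kind. So all principal minors are positive.

**Part 1.** For $g<1$, use Proposition 2.3 and Lemma B.3. In general, $P_2P_1$ has the eigenvalue $-g^2$, so the pair is divergent for $g>1$. For $g=1$, this eigenvalue gives a non-convergent orbit, while no update increases $|x|$. The pair is then marginal with $\kappa=2$.

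**Part 2.** Use coordinates $(a_j,b_j)$ for $1\le j\le k$, with

$$(Ax)_{a_j}=a_{j-1}-b_j,\qquad(Ax)_{b_j}=a_j,\qquad a_0=0.$$

This is a chain of $k$ marginal pairs. So $\kappa=2^k$, which gives the upper bound.

To *flip* pair $j$, update $a_j$ and then $b_j$. If both equal $v$, both become $a_{j-1}-v$. Since a relaxation tolerates residuals of size $h$, we may add a fictitious pair $0$ that starts at $v_0=h$ and flips between $\pm h$. Put $v_{-1}=0$.

Suppose that pairs $j-2$ and $j-1$ hold values $0\le v_{j-2}\le v_{j-1}$, and that pair $j$ holds zero. Flip pairs $j-1,\ j,\ j-1,\ j$ in this order. Pair $j-1$ returns to its value, and pair $j$ gains

$$2v_{j-1}-v_{j-2}\in[v_{j-1},\,2v_{j-1}].$$

After $\lceil v_{j-1}^{-1/2}\rceil$ repetitions, pair $j$ holds a value $v_j$ with

$$\max\{v_{j-1},\sqrt{v_{j-1}}\}\le v_j\le2v_{j-1}+2\sqrt{v_{j-1}}.$$

This stage has length $O(1+v_{j-1})$. After $k$ stages, the length is bounded in terms of $k$ alone, and $v_k\ge h^{2^{-k}}$. Lemma B.3 gives the lower bound.

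**Part 3.** Let $L_{ij}=\beta/(\pi(i-j))$ for $i>j$, and $L_{ij}=0$ otherwise. Put $A=L-L^\top$. Hilbert's inequality gives $\|A\|_2\le\beta$. One sweep of updates is

$$P_d\cdots P_1=-(I-L)^{-1}L^\top.$$

The spectral radius of $L+L^\top$ is at least

$$\frac{\mathbf 1^\top(L+L^\top)\mathbf 1}{d}=\frac{2\beta}{\pi}\sum_{j=1}^{d-1}\Big(\frac1j-\frac1d\Big),$$

which exceeds one for large $d$.

The Stein–Rosenberg theorem (Varga, 2000) applies to nonnegative matrices $L$ and $U$ that are strictly lower and strictly upper triangular. It states that if $L+U$ has spectral radius above one, then so does $(I-L)^{-1}U$. Taking $U=L^\top$ shows that this strongly connected network is divergent. ∎
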